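# On Configuration Error Maps for Certain Exotic Spheres and Other Non-Homogeneous Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A configuration error map on a closed manifold $M$ is a smooth map $E:M\times M\to M$ that is constant on the diagonal. It is *regular* if every $E(\cdot,r)$ is a diffeomorphism. For a fully actuated simple mechanical system (SMS), a regular error map gives almost-global asymptotic tracking (AGAT) of every smooth reference with bounded velocity. The familiar examples come from Lie groups and the octonions. In this article, we show that no transitive symmetry is needed. Regular error maps exist on the six exotic 7-spheres of order seven, which are not homogeneous. They also exist on three 10-manifolds, including the Hilton–Roitberg manifold, that are not even homotopy equivalent to a closed homogeneous manifold. Among simply connected manifolds, the dimensions 7 and 10 are the least possible for these two phenomena. More generally, the total space of a principal $SU(n-1)$-bundle over $S^{2n-1}$ ($n\ge3$), or of a principal $Sp(n-1)$-bundle over $S^{4n-1}$ ($n\ge2$), has a regular error map if and only if it is an H-space.

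## I. Introduction

A standard way to track a trajectory with a fully actuated SMS is to form an error and stabilize it. Koditschek [2] showed that damping and a navigation function stabilize an equilibrium almost globally on any closed connected manifold. Bullo and Murray [3] gave a local tracking law on general manifolds. On a Lie group, the group error makes tracking almost global [4].

Nayak and Banavar [1] proposed to replace the group error by a map $E:M\times M\to M$, and to choose the control so that $E(\gamma,\gamma_{ref})$ obeys Koditschek's dynamics. Their control solves a linear equation whose coefficient is the transport map $\mathrm d_1E$. This equation has a unique smooth solution when $E$ is regular. Welde and Kumar [5] noted that [1] leaves solvability open in general, and asked on which manifolds tracking reduces to regulation. They treated homogeneous spaces, using the error of [6], which depends on a lift of the reference to a transitive Lie group. Does the method of [1], which mentions no group, reach any manifold that these group methods cannot?

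A regular error map amounts to a section of the evaluation map $\mathrm{Diff}(M)\to M$. With homeomorphisms in place of diffeomorphisms, this is the notion of a suitable manifold [7], and such a manifold is an H-space [8]. The smooth condition also occurs in symplectic topology [9, §6.4.3]. The smooth closed examples that we know from the literature are built from Lie groups and $S^7$, and all are homogeneous. Other closed manifolds are known to be H-spaces [10]–[13], and every exotic 7-sphere is one. However, the translations of an H-space are only required to be homotopy equivalences, and this does not make $\mathrm d_1E$ invertible.

Our contribution consists of two constructions. The first gives a regular error map on each exotic 7-sphere of order seven in the group $\Theta_7\cong\mathbb Z/28$. The second applies to any compact connected group $G$ of rotations that is transitive on a sphere $S^m$, with $m\ge3$ odd. It gives a regular error map on the pullback of $G\to S^m$ by a map of odd degree, or of degree divisible by 16 when $m=7$. For $SU(n)$ and $Sp(n)$ this covers every pullback that is an H-space. Classical results on H-spaces then show that our non-homogeneous examples have the least possible dimensions among simply connected manifolds.

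The error maps are obtained by homotopy theory and are not given in closed form. We do not impose the symmetry condition in the definition of compatibility in [1], which the tracking argument does not use. The exotic 7-spheres of even order remain undecided.

Three ideas are borrowed. Treating different primes with different models follows Zabrodsky's mixing of H-spaces (see [11], [12]). Studying an obstruction as a polynomial in an integer parameter is in the spirit of [14]. Pullbacks of $Sp(2)$ by power maps of $S^7$ appear in [15].

Section II fixes terminology, and Section III derives the tracking law. Sections IV and V contain the two constructions. Section VI gives the examples and the lower bounds.

## II. Preliminaries

### A. Simple mechanical systems

Throughout, $M$ is a closed connected smooth manifold of positive dimension. Given a metric $\mathbb G$ with Riemannian connection $\nabla$, the fully actuated SMS on $(M,\mathbb G)$ is

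$$\nabla_{\dot\gamma}\dot\gamma=u. \tag{1}$$

A *navigation function* is a Morse function $\psi$ with exactly one local minimum $q_0$. One exists for every choice of $q_0$. By [2], for $K_p,K_d>0$ the equilibrium $(q_0,0)$ of

$$\nabla_{\dot\varepsilon}\dot\varepsilon=-K_p\operatorname{grad}\psi(\varepsilon)-K_d\,\dot\varepsilon \tag{2}$$

is asymptotically stable, and its basin is open, dense and of full measure in $TM$.

### B. Topological terminology

A manifold is *homogeneous* if a Lie group acts on it smoothly and transitively. An *H-space* is a space with a continuous multiplication that has a two-sided unit. The base point of a sphere is denoted by $e$. We use the groups [16]

$$\pi_6(S^3)=\mathbb Z/12,\qquad \pi_7(S^3)=\mathbb Z/2,\qquad \pi_{10}(S^3)=\mathbb Z/15,\qquad \pi_7^s=\mathbb Z/240.$$

For a family $(\Phi_a)_{a\in S^m}$ of self-maps of $S^m$, we write $\deg\Phi$ for the degree of $a\mapsto\Phi_a(e)$. Left multiplication by unit octonions defines a class $L\in\pi_7(SO(8))$ with $\deg L=1$.

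## III. AGAT with a Regular Error Map

**Definition 1.** A *regular error map* with origin $q_0$ is a smooth map $E:M\times M\to M$ such that, for every $r\in M$, $E(r,r)=q_0$ and $E(\cdot,r)$ is a diffeomorphism.

If $M$ is simply connected, the second condition says exactly that $\mathrm d_1E$ is invertible everywhere.

**Lemma 1.** *$M$ has a regular error map with origin $q_0$ if and only if the map $\mathrm{Diff}(M)\to M$, $h\mapsto h(q_0)$, has a right homotopy inverse. In that case $M$ is an H-space.*

*Proof.* Given $E$, put $\Phi_r=E(\cdot,r)^{-1}$. Then $\Phi_r(q_0)=r$, and $r\cdot x=\Phi_r\Phi_{q_0}^{-1}(x)$ is a multiplication with unit $q_0$.

Conversely, let $r\mapsto\Phi_r$ be a right homotopy inverse. Since $\mathrm{Diff}(M)$ is open in $C^\infty(M,M)$, we may assume by approximation that $\Phi_r(x)$ is smooth in $(r,x)$. Choose a smooth homotopy $\sigma_r(t)$ from $\Phi_r(q_0)$ to $r$.

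Embed $M$ in a Euclidean space, and let $X_{r,t}(x)$ be the orthogonal projection of $\dot\sigma_r(t)$ to $T_xM$. This time-dependent vector field has $\sigma_r$ as an integral curve. Its time-one map $\varphi_r$ is smooth in $r$ and sends $\Phi_r(q_0)$ to $r$. Put $E(q,r)=(\varphi_r\Phi_r)^{-1}(q)$. ∎

The next theorem is the design of [1] in the regular case. We include it to fix what the constructions below deliver.

**Theorem 1 (AGAT).** *Let $E$ be a regular error map with origin $q_0$, and let $\psi$ be a navigation function with minimum $q_0$. Let $\gamma_{ref}$ be a smooth curve with bounded velocity. Put $\varepsilon=E(\gamma,\gamma_{ref})$ and $w=(\dot\gamma,\dot\gamma_{ref})$. Under the smooth feedback*

$$u=-(\mathrm d_1E)^{-1}\Big(K_p\operatorname{grad}\psi(\varepsilon)+K_d\,\dot\varepsilon+\mathrm d_2E\,\nabla_{\dot\gamma_{ref}}\dot\gamma_{ref}+(\nabla\mathrm dE)(w,w)\Big), \tag{3}$$

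*the distance in $TM$ between the state of (1) and the reference state tends to zero for an open dense set of initial states of full measure.*

*Proof.* The chain rule gives

$$\nabla_{\dot\varepsilon}\dot\varepsilon=\mathrm d_1E\,u+\mathrm d_2E\,\nabla_{\dot\gamma_{ref}}\dot\gamma_{ref}+(\nabla\mathrm dE)(w,w),$$

so $\varepsilon$ satisfies (2). The map $(q,r)\mapsto(E(q,r),r)$ is a diffeomorphism. Hence the initial state and the initial error state are related by a diffeomorphism of $TM$, which pulls the basin of (2) back to an open dense set of full measure.

The inverse of the tangent map of $(q,r)\mapsto(E(q,r),r)$ sends $\{(q_0,0)\}\times TM$ to the diagonal, and it is uniformly continuous on compact sets. The reference state stays in a compact set. Convergence of $(\varepsilon,\dot\varepsilon)$ to $(q_0,0)$ therefore implies tracking. ∎

*Remark 1:* The law (3) uses only the current state and the current position, velocity and acceleration of the reference. It has no internal state, and the metric $\mathbb G$ is arbitrary.

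*Remark 2:* In [1], $\psi\circ E$ is also required to be symmetric in its two arguments. The proof above does not need this, and we do not claim it for our maps.

## IV. Error Maps on Exotic Spheres

For a homotopy 7-sphere $\Sigma$, let $\Delta(\Sigma)\subset\mathbb Z$ be the image of the evaluation homomorphism

$$\pi_7(\mathrm{Diff}(\Sigma))\to\pi_7(\Sigma)\cong\mathbb Z.$$

This subgroup does not depend on the orientation. By Lemma 1, $\Sigma$ has a regular error map exactly when $\Delta(\Sigma)=\mathbb Z$. For $\Sigma$ of order seven we shall find two coprime elements of $\Delta(\Sigma)$. One comes from the octonions, and the other from automorphisms of a bundle over $S^4$.

### A. Preliminaries from smoothing theory

The oriented homotopy 7-spheres form a group $\Theta_7\cong\mathbb Z/28$ [17]. A generator is the unit sphere bundle of a rank four vector bundle over $S^4$ [18].

Let $\mathrm{Top}(7)$ be the group of homeomorphisms of $\mathbb R^7$ fixing the origin. A family $\Phi$ of homeomorphisms of $S^7$ acts on the tangent microbundle. In a framing, this action is a map $D\Phi(a,x)\in\mathrm{Top}(7)$, defined up to homotopy. For a smooth family and a smooth framing it is the Jacobian, with values in $GL(7)\simeq O(7)$. We use three standard facts; see [19, §4] and [20, Essays IV and V].

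**(S1)** Give the topological sphere $S^7$ a smooth structure $\Sigma$ and a framing that is smooth for $\Sigma$. A class $\Phi\in\pi_7(\mathrm{Homeo}(S^7))$ comes from $\pi_7(\mathrm{Diff}(\Sigma))$ if and only if its derivative in that framing, an element of $\pi_7(\mathrm{Map}(S^7,\mathrm{Top}(7)))$, comes from $\pi_7(\mathrm{Map}(S^7,O(7)))$.

This is the framed form of Morlet's theorem that $\mathrm{Homeo}(\Sigma)/\mathrm{Diff}(\Sigma)\to\mathrm{Map}(\Sigma,\mathrm{Top}(7)/O(7))$ is a weak equivalence on each component.

**(S2)** Fix a smooth framing of the standard sphere and change it by $s\in\pi_7(\mathrm{Top}(7))$. The result is homotopic to a smooth framing for a smooth structure $\Sigma_s$. The assignment $s\mapsto\Sigma_s$ is the homomorphism

$$\pi_7(\mathrm{Top}(7))\to\pi_7(\mathrm{Top}(7)/O(7))\cong\Theta_7.$$

Its kernel is the image of $\pi_7(O(7))$. It is onto because $\pi_6(O(7))=0$.

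**(S3)** Taking the germ at $e$ is a weak equivalence from the group of homeomorphisms of $S^7$ fixing $e$ to $\mathrm{Top}(7)$. This follows from isotopy extension and the Alexander trick.

From now on, $D$ refers to the fixed framing of the standard sphere.

Let $\Pi$ be the group of based homotopy classes of maps $S^7\times S^7\to\mathrm{Top}(7)$, under pointwise multiplication. The first variable is the parameter $a$. Restriction to the two axes gives a central extension [21, Ch. X]

$$1\to\pi_{14}(\mathrm{Top}(7))\to\Pi\to\pi_7(\mathrm{Top}(7))\times\pi_7(\mathrm{Top}(7))\to1. \tag{4}$$

Let $\mathcal K\subset\Pi$ be the kernel of restriction to $\{e\}\times S^7$. The normalization $w(a,x)\mapsto w(a,x)w(e,x)^{-1}$ identifies $\mathcal K$ with $\pi_7(\mathrm{Map}(S^7,\mathrm{Top}(7)))$. Thus $\mathcal K$ is abelian, and we write it additively when convenient. Let $\mathcal L\subset\mathcal K$ be the image of $\pi_7(\mathrm{Map}(S^7,O(7)))$. For $w\in\mathcal K$, let $\overline w\in\pi_7(\mathrm{Top}(7))$ be its restriction to $S^7\times\{e\}$.

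Fix a based map $s:S^7\to\mathrm{Top}(7)$. The derivative of $\Phi$ in the framing of $\Sigma_{ks}$ is

$$c_k(\Phi)=\big[\,s(\Phi_ax)^{-k}\,D\Phi(a,x)\,s(x)^k\,\big]\in\mathcal K.$$

By (S1),

$$\Phi\text{ comes from }\pi_7(\mathrm{Diff}(\Sigma_{ks}))\iff c_k(\Phi)\in\mathcal L. \tag{5}$$

Setting $x=e$ gives

$$\overline{c_k(\Phi)}=\overline{D\Phi}-k\deg(\Phi)\,s. \tag{6}$$

**Lemma 2.** *There are a homomorphism $A:\pi_7(\mathrm{Homeo}(S^7))\to\mathcal K$ and an element $b\in\mathcal K$, depending only on $s$, such that for all $\Phi$ and all $k\in\mathbb Z$,*

$$c_k(\Phi)=D\Phi+kA(\Phi)+\binom k2\deg(\Phi)\,b. \tag{7}$$

*Proof.* Let $z\in\Pi$ be the class of $s(x)$, and let $v=v(\Phi)\in\mathcal K$ be the class of $s(x)^{-1}s(\Phi_ax)$. Both $D$ and $v$ are induced by based maps $\mathrm{Homeo}(S^7)\to\mathrm{Map}(S^7,\mathrm{Top}(7))$, so both are homomorphisms. By definition,

$$c_k(\Phi)=(zv)^{-k}\,D\Phi\,z^k.$$

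For $w\in\mathcal K$ put $B(w)=w^{-1}z^{-1}wz$. By (4), $B(w)$ is central, is additive in $w$, and depends only on $\overline w$. The commutator identities of a group of nilpotency class at most two give

$$z^{-k}wz^k=w\,B(w)^k,\qquad (zv)^k=z^kv^kB(v)^{\binom k2}.$$

Therefore

$$c_k(\Phi)=D\Phi+k\big(B(D\Phi)-v(\Phi)\big)-\binom k2B(v(\Phi)).$$

Since $\overline{v(\Phi)}=\deg(\Phi)s$, we have $B(v(\Phi))=\deg(\Phi)B(v(L))$. Take $A=B\circ D-v$ and $b=-B(v(L))$. ∎

### B. The exotic spheres of order seven

**Lemma 3.** *Suppose the homotopy sphere $\Sigma$ is the unit sphere bundle of an oriented Euclidean vector bundle $\xi$ of rank four over $S^4$. Then $\Delta(\Sigma)$ contains an integer prime to 7.*

*Proof.* Let $\mathcal A$ be the group of smooth automorphisms of $\xi$ that preserve the metric and orientation and cover a rotation of $S^4$. It acts on $\Sigma$ by diffeomorphisms. Parallel transport shows that $\mathcal A\to SO(5)$ is onto and has local sections. It is thus a fibre bundle whose fibre is the gauge group $\mathcal G$. Restriction to one fibre of $\xi$ gives a fibration $\mathcal G\to SO(4)$ with fibre weakly equivalent to $\Omega^4SO(4)$.

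Tensor all homotopy groups with $\mathbb Z_{(7)}$. The groups $\pi_6(S^3)$, $\pi_7(S^3)$ and $\pi_{10}(S^3)$ then vanish. Since $S^3\times S^3$ covers $SO(4)$, so do $\pi_6(SO(4))$, $\pi_{10}(SO(4))$ and hence $\pi_6(\mathcal G)$. The exact sequences show that both maps in

$$\pi_7(\mathcal A)\to\pi_7(SO(5))\to\pi_7(S^4)$$

are onto, and that $\pi_7(\Sigma)\to\pi_7(S^4)$ is injective. The displayed composite equals $\pi_7(\mathcal A)\to\pi_7(\Sigma)\to\pi_7(S^4)$. Hence $\pi_7(\mathcal A)\to\pi_7(\Sigma)$ is onto after tensoring with $\mathbb Z_{(7)}$. ∎

**Theorem 2 (Exotic spheres).** *Each of the six exotic spheres of order seven in $\Theta_7$ has a regular error map. For every homotopy 7-sphere $\Sigma$, the group $\Delta(\Sigma)$ contains a power of 2.*

*Proof.* **Step 1: every $\Delta(\Sigma)$ contains an integer prime to 7.** Choose $s$ so that $\Sigma_s$ generates $\Theta_7$ and is a sphere bundle as in Lemma 3. Let $d\in\Delta(\Sigma_s)$ be prime to 7. The sphere $\Sigma_{-s}$ is $\Sigma_s$ with the opposite orientation, so $d\in\Delta(\Sigma_{-s})$ too. By (5), there are classes $\Phi_+$ and $\Phi_-$ of degree $d$ with

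$$c_1(\Phi_+)\in\mathcal L,\qquad c_{-1}(\Phi_-)\in\mathcal L.$$

Put $\Psi=\Phi_++\Phi_-$. Adding the two instances of (6) shows that $\overline{D\Psi}$ comes from $\pi_7(O(7))$. The class $\Psi-2dL$ has degree zero, so it is represented by homeomorphisms fixing $e$. Its germ at $e$ is $\overline{D\Psi}-2d\,\overline{DL}$, which also comes from $\pi_7(O(7))$. By (S3), $\Psi-2dL$ is represented by rotations fixing $e$. Thus $\Psi$ is represented by rotations, and $D\Psi\in\mathcal L$.

Now interpolate by setting

$$\Phi^{(k)}=(1+k)\Phi_++(1-k)\Phi_-.$$

This class has degree $2d$ for every $k$. By (7), the image $f(k)$ of $c_k(\Phi^{(k)})$ in $\mathcal K/\mathcal L$ has the form

$$f(k)=f_0+kf_1+k^2f_2,\qquad f_0,f_1,f_2\in\mathcal K/\mathcal L.$$

We have shown that $f(0)=f(1)=f(-1)=0$. Hence $f_0=0$, $f_1=-f_2$ and $2f_2=0$. It follows that $f(k)=(k^2-k)f_2=0$ for all $k$. By (5), $2d\in\Delta(\Sigma_{ks})$ for all $k$, and these are all the homotopy 7-spheres.

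**Step 2: if $N\Sigma=0$ in $\Theta_7$, then $2N^2\in\Delta(\Sigma)$, and $N^2\in\Delta(\Sigma)$ when $N$ is odd.** This time choose $s$ with $\Sigma_s=\Sigma$. By (S2), $s^N$ and $s^{2N}$ are homotopic to maps into $O(7)$. Since $DL\in\mathcal L$, both $c_N(L)$ and $c_{2N}(L)$ lie in $\mathcal L$. Put $\alpha=A(L)$. In $\mathcal K/\mathcal L$, equation (7) gives

$$N\alpha+\binom N2b=0,\qquad 2N\alpha+\binom{2N}2b=0.$$

Subtracting twice the first equation from the second gives $N^2b=0$. Multiplying the first by $2N$ then gives $2N^2\alpha=0$. If $N$ is odd, multiplying it by $N$ gives $N^2\alpha=0$. For any integer $j$, the class $jL$ has degree $j$, and $c_1(jL)=j\alpha$ in $\mathcal K/\mathcal L$. The claim follows from (5).

**Step 3: conclusion.** If $\Sigma$ has order seven, then $\Delta(\Sigma)$ contains the coprime integers $2d$ and $49$. So $\Delta(\Sigma)=\mathbb Z$, and Lemma 1 applies. In general $\Delta(\Sigma)$ contains $\gcd(2d,\,2\cdot28^2)$, which is a power of 2. ∎

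*Remark 3:* The six spheres give three manifolds when orientation is ignored. For the 21 exotic spheres of even order, Theorem 2 confines any obstruction to the prime 2. We do not know whether it vanishes.

## V. Error Maps on Bundles over Spheres

### A. Preliminaries on power maps

For $y\in S^j$ and $k\in\mathbb Z$, the $k$-th *power map centred at $y$* is

$$\kappa_y(\cos t\;y+\sin t\;v)=\cos kt\;y+\sin kt\;v,\qquad v\perp y,\ |v|=1.$$

It is polynomial, hence smooth, in $y$ and in its argument. If $j$ is odd, its degree is $k$. If $j$ is even, its degree is 1 for odd $k$ and 0 for even $k$. For every orthogonal matrix $R$,

$$\kappa_{Ry}\circ R=R\circ\kappa_y. \tag{8}$$

Fix an odd $m\ge3$, and write $\kappa=\kappa_e$ on $S^m$. Let $O(m)\subset O(m+1)$ be the stabilizer of $e$.

**Definition 2.** An integer $k$ is *admissible* if $k$ is odd, or if $m=7$ and $16\mid k$.

We show that, for admissible $k$, moving the centre of the power map has the same effect as a rotation, up to homotopy. For a self-map $f$ of $S^m$, let $f*1$ be its join with the identity of $S^1$. This self-map of $S^{m+2}$ is the double suspension of $f$.

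**Lemma 4.** *For every $k$, the map $S^m\to\mathrm{Map}(S^{m+2},S^{m+2})$, $y\mapsto\kappa_y*1$, is null-homotopic.*

*Proof.* Let $\hat\kappa_y$ be the $k$-th power map of $S^{m+2}$ centred at $y$. The family $(\hat\kappa_y)_{y\in S^m}$ extends over $S^{m+2}$, so it is null-homotopic. It suffices to find an $O(m)$-equivariant homotopy from $\kappa*1$ to $\hat\kappa_e$. Indeed, by (8), conjugating it by any $R\in O(m+1)$ with $Re=y$ then gives a well-defined homotopy between the two families.

Write $\mathbb R^{m+3}=\mathbb R^3\oplus\mathbb R^m$, with $O(m)$ acting on the second summand. In $S^{m+2}$, the fixed set of $O(m-1)$ is a sphere $S^3$, and the fixed set of $O(m)$ is its equator $S^2$. Restriction identifies equivariant self-maps of $S^{m+2}$ with self-maps of $S^3$ that commute with reflection in the equator. These in turn are maps of pairs $(D^3_+,S^2)\to(S^3,S^2)$. The same holds for homotopies.

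By the relative Hurewicz theorem, the homotopy classes are the elements $i[D_+^3]+j[D_-^3]$ of $H_3(S^3,S^2)\cong\mathbb Z^2$. Such a class has degree $i+j$ on $S^3$ and degree $i-j$ on $S^2$, so the two degrees determine it.

Both $\kappa*1$ and $\hat\kappa_e$ have degree $k$ on $S^3$. On $S^2$, both have degree 1 if $k$ is odd and degree 0 if $k$ is even. They are therefore equivariantly homotopic. ∎

**Lemma 5.** *If $k$ is admissible, there is a map $\theta:S^m\to SO(m+1)$ with $\theta(e)=I$ such that the families $y\mapsto\theta(y)\circ\kappa$ and $y\mapsto\kappa_y$ are homotopic relative to $y=e$.*

*Proof.* Put $\Gamma=\pi_m(\mathrm{Map}(S^m,S^m),\kappa)$, and let $\zeta\in\Gamma$ be the class of $(\kappa_y)$. Let $\rho:\pi_m(SO(m+1))\to\Gamma$ be induced by $R\mapsto R\circ\kappa$. We must show that $\zeta$ lies in the image of $\rho$.

The map $y\mapsto\kappa_y(e)$ is the $(1-k)$-th power map centred at $e$, so $\deg\zeta=1-k$. Joining with $S^1$ gives a homomorphism

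$$\mathrm{st}:\Gamma\to\pi_m(\mathrm{Map}(S^{m+2},S^{m+2}),\kappa*1)\cong\pi_{2m+2}(S^{m+2})=\pi_m^s.$$

By Lemma 4, $\mathrm{st}(\zeta)=0$. On a based loop space $\Omega^jS^j$, precomposition with a map of degree $k$ multiplies homotopy classes by $k$. Hence $\mathrm{st}\circ\rho=\pm kJ$, where $J$ is the stable $J$-homomorphism.

Let $\tau\in\pi_m(SO(m+1))$ be the clutching class of $TS^{m+1}$. It is stably trivial, and with a suitable sign $\deg\tau=2$. Define

$$\theta_0=\frac{1-k}2\,\tau\quad(k\text{ odd}),\qquad\theta_0=15L-\frac{k+14}2\,\tau\quad(m=7,\ 16\mid k).$$

In both cases $\deg\theta_0=1-k$ and $kJ(\theta_0)=0$. In the second case the latter holds because $240\mid15k$.

Thus $\zeta-\rho(\theta_0)$ has degree zero, so it comes from a class

$$\delta\in\pi_m(\Omega^mS^m,\kappa)\cong\pi_{2m}(S^m).$$

It is also killed by $\mathrm{st}$, so the double suspension of $\delta$ is zero.

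We apply the EHP sequence [21, Ch. XII]. The kernel of suspension on $\pi_{2m+1}(S^{m+1})$ is generated by $[\iota_{m+1},\iota_{m+1}]$, whose Hopf invariant is $\pm2$. A suspension has Hopf invariant zero, so the single suspension of $\delta$ already vanishes. Hence $\delta$ is $0$ or $[\iota_m,\iota_m]\circ\eta$.

If $m=7$, then $[\iota_7,\iota_7]=0$ and we are done. Otherwise $k$ is odd. The Whitehead square $[\iota_m,\iota_m]$ is, up to sign, the unstable $J$-image of the clutching class $\tau'\in\pi_{m-1}(SO(m))$ of $TS^m$ [22]. Therefore $\delta$ is the unstable $J$-image of a class $\beta\in\pi_m(SO(m))$, namely $0$ or $\tau'\circ\eta$. Then $\rho(\beta)$ is the image of $k\delta$, and $k\delta=\delta$ because $2\delta=0$. Hence $\zeta=\rho(\theta_0+\beta)$. ∎

### B. Construction of the error map

Let $G\subset SO(m+1)$ be a closed connected subgroup that is transitive on $S^m$, with stabilizer $G_e$. Define

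$$M_k=\{(x,g)\in S^m\times G:\ \kappa(x)=ge\}. \tag{9}$$

This closed manifold is the pullback of the principal $G_e$-bundle $G\to S^m$ by a map of degree $k$.

**Theorem 3 (Bundles over spheres).** *If $m\ge3$ is odd and $k$ is admissible, then $M_k$ has a regular error map.*

*Proof.* **Step 1: moving a rotation past $\kappa$.** Let $h_{y,t}$ be the homotopy of Lemma 5, from $\theta(y)\kappa$ to $\kappa_y$. For $R\in SO(m+1)$ put $H^0_{R,t}=R\,h_{R^{-1}e,t}$. By (8), this is a path from $R\,\theta(R^{-1}e)\,\kappa$ to $\kappa R$. It is constant when $R\in SO(m)$.

By relative homotopy lifting in $SO(m+1)\to S^m$, there are rotations $U_{R,t}$, continuous in $(R,t)$, with

$$U_{R,t}\,e=H^0_{R,t}(e),\qquad U_{R,0}=R\,\theta(R^{-1}e),\qquad U_{R,t}=R\ \text{ for }R\in SO(m).$$

Put $F(R)=U_{R,1}$ and $H_{R,t}=U_{R,1}U_{R,t}^{-1}H^0_{R,t}$. Then $F$ is the identity on $SO(m)$, and

$$H_{R,0}=F(R)\,\kappa,\qquad H_{R,1}=\kappa R,\qquad H_{R,t}(e)=\kappa(Re). \tag{10}$$

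**Step 2: choosing a rotation for each point of $M_k$.** Let $Q\supset M_k$ be the manifold (9) for the full group $SO(m+1)$. By (10), $R\mapsto(Re,F(R))$ is a map $SO(m+1)\to Q$ of fibre bundles over $S^m$. It is the identity on the fibre over $e$. By Dold's theorem [23], it is a fibre homotopy equivalence.

Let $p\mapsto R_p$ be a fibre homotopy inverse. For $p=(x,g)\in M_k$ we have $R_pe=x$. We also have a path of rotations $g_{p,t}$ from $g$ to $F(R_p)$, continuous in $p$, with $g_{p,t}\,e=\kappa(x)$. Concatenate $g_{p,t}\,\kappa$ with $H_{R_p,t}$. This gives self-maps $f_{p,t}$ of $S^m$ such that

$$R_pe=x,\qquad f_{p,0}=g\kappa,\qquad f_{p,1}=\kappa R_p,\qquad f_{p,t}(e)=\kappa(x). \tag{11}$$

**Step 3: smoothing.** The condition $R_pe=x$ makes $p\mapsto R_p$ a section of a smooth fibre bundle over $M_k$. Deform it through sections to a smooth section, and append the resulting homotopy of $\kappa R_p$ to $f$. This preserves (11).

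Now (11) prescribes $f:M_k\times[0,1]\times S^m\to S^m$ on the closed set where $t\in\{0,1\}$ or the last coordinate is $e$. On this set, $f$ agrees with the smooth map $g\kappa$ for $t<1$, and with the smooth map $\kappa R_p$ for $t>0$. By relative Whitney approximation, we may take $f$ smooth while keeping (11).

**Step 4: parallel transport.** Fix a principal connection on $G\to S^m$. Let $p=(x,g)$ and $(x',g')$ be points of $M_k$. The element $gg'$ lies over $g\kappa(x')=f_{p,0}(x')$. Transport it along $t\mapsto f_{p,t}(x')$. The result $g''$ lies over $\kappa(R_px')$, so we may define

$$\Phi_p(x',g')=(R_px',g'')\in M_k.$$

This is smooth in all variables. The map $\Phi_p$ commutes with the right action of $G_e$ and covers the rotation $R_p$, so it is a diffeomorphism. For $x'=e$ the path is constant by (11), whence $\Phi_p(e,I)=p$. Therefore $E(q,r)=\Phi_r^{-1}(q)$ is a regular error map with origin $(e,I)$. ∎

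**Corollary 1.** *Let $M$ be the total space of a principal $SU(n-1)$-bundle over $S^{2n-1}$ with $n\ge3$, or of a principal $Sp(n-1)$-bundle over $S^{4n-1}$ with $n\ge2$. Then $M$ has a regular error map if and only if it is an H-space.*

*Proof.* Necessity is Lemma 1. For sufficiency, take $G=SU(n)$ or $Sp(n)$. Since $\pi_{m-1}(G)=0$, the class of $G\to S^m$ generates $\pi_{m-1}(G_e)$. Hence $M\cong M_k$ for some $k$.

If $m\ne7$, Zabrodsky [12] proved that $M_k$ is an H-space only for odd $k$, and Theorem 3 applies.

If $G=SU(4)$, then $\pi_6(SU(3))=\mathbb Z/6$, so only $k$ modulo 6 matters. The even residues $0,2,4$ have the admissible representatives $48,32,16$.

If $G=Sp(2)$, only $k$ modulo 12 matters. The residues $2,6,10$ do not give H-spaces [13]. The residues $0,4,8$ have the admissible representatives $48,16,32$. ∎

## VI. Examples and Lower Bounds

### A. Manifolds without transitive symmetry

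A closed simply connected homogeneous manifold is homogeneous under a compact group [24]. A homotopy sphere with such an action is diffeomorphic to the standard sphere (see [25]). Hence **the exotic spheres of order seven are not homogeneous**.

Next take $G=Sp(2)$, so that $M_k$ is a 10-dimensional $S^3$-bundle over $S^7$. By Theorem 3, each of $M_3$, $M_4\cong M_{16}$ and $M_7$ has a regular error map. The last is the Hilton–Roitberg manifold.

By Kramer's classification [26], the only closed simply connected homogeneous manifolds with the integral cohomology of $S^3\times S^7$ are $M_0=S^3\times S^7$ and $M_1=Sp(2)$. The exact sequence of the bundle gives

$$\pi_6(M_k)=\mathbb Z/\gcd(k,12).$$

This distinguishes $M_0,M_1,M_3,M_4,M_7$ from one another, except for the pair $M_1,M_7$. Those two are not homotopy equivalent by [10]. Hence **$M_3$, $M_4$ and $M_7$ are not homotopy equivalent to any closed homogeneous manifold**.

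By Theorem 1, the law (3) achieves AGAT of references with bounded velocity on all these manifolds, for every metric. The group errors of [4]–[6] are not available on any of them.

*Remark 4:* For $G=SU(n)$, Bott's computation $\pi_{2n-2}(SU(n-1))=\mathbb Z/(n-1)!$ gives $\pi_{2n-2}(M_k)=\mathbb Z/\gcd(k,(n-1)!)$. In dimension $n^2-1$, Theorem 3 thus yields at least as many homotopy types as $(n-1)!$ has odd divisors.

### B. The least dimensions

**Theorem 4.** *Among closed simply connected manifolds with a regular error map:*

1. *the least dimension of one that is not homogeneous is 7;*
2. *the least dimension of one that is not homotopy equivalent to a closed homogeneous manifold is 10.*

*Proof.* The examples above attain these dimensions. For the lower bounds, let $M$ be such a manifold of dimension $n\le9$. It is an H-space by Lemma 1. We use three classical facts about it.

- Its rational cohomology is an exterior algebra on generators of odd degrees, which sum to $n$ (Hopf).
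- Its first nonzero homotopy group has odd degree [27].
- The group $\pi_3(M)$ is free, say of rank $\ell$ [28].

In particular, $M$ is 2-connected, and exactly $\ell$ generators have degree 3.

If $\ell=0$, then $M$ is 4-connected, hence a homotopy sphere by Poincaré duality. Adams's theorem on spheres that are H-spaces gives $n=7$.

If all generators have degree 3, multiply a basis of $\pi_3(M)$ to get a map $(S^3)^\ell\to M$. It is an isomorphism on $H^3$, so it is onto in integral cohomology and has degree $\pm1$. By Poincaré duality it is also injective in cohomology. It is therefore a homotopy equivalence.

The only remaining degrees are $(3,5)$, with $n=8$. Duality and the freeness of $H_3$ show that $M$ has the integral homology of $S^3\times S^5$. Such an H-space is homotopy equivalent to $SU(3)$ [13]. This proves 2).

If $n\le6$, then $M$ is homotopy equivalent to $S^3$ or $S^3\times S^3$. It is diffeomorphic to the first by the Poincaré conjecture, proved by Perelman, or to the second by Smale's classification of 2-connected 6-manifolds [29]. This proves 1). ∎

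### C. Dependence on the smooth structure

Theorem 2 does not follow merely from the homeomorphism $\Sigma\approx S^7$, because a change of smooth structure can destroy every regular error map.

**Proposition 1.** *If $M$ is homeomorphic to the torus $T^n$, $n\ge5$, and has a regular error map, then $M$ is diffeomorphic to $T^n$.*

*Proof.* We use two facts from [20, Essays IV and V], valid for $N\ge5$. Concordance classes of smooth structures on $T^N$ correspond to $[T^N,\mathrm{Top}/O]$, and concordant structures are diffeomorphic. Homotopic homeomorphisms of $T^N$ are pseudo-isotopic.

Let $\sigma\in[T^n,\mathrm{Top}/O]$ be the class of $M$. By Lemma 1 and approximation, there is a smooth family $\Phi:T^n\to\mathrm{Diff}(M)$, parametrized by the standard torus, with $\Phi_0=\mathrm{id}$ and with $a\mapsto\Phi_a(0)$ homotopic to the identity.

The map $(a,x)\mapsto(a,\Phi_ax)$ is a diffeomorphism of $T^n\times M$, whose smooth structure has class $\mathrm{pr}_2^*\sigma$. On $\pi_1$ it agrees with the linear shear $\lambda(a,x)=(a,a+x)$. It is therefore homotopic, hence pseudo-isotopic, to $\lambda$. This gives

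$$\lambda^*\mathrm{pr}_2^*\sigma=\mathrm{pr}_2^*\sigma.$$

Restricting to $T^n\times\{0\}$ yields $\sigma=0$. ∎

## References

[1] A. Nayak and R. N. Banavar, "On almost-global tracking for a certain class of simple mechanical systems," *IEEE Trans. Automat. Control* 64 (2019); arXiv:1511.00796.

[2] D. E. Koditschek, "The application of total energy as a Lyapunov function for mechanical control systems," *Contemp. Math.* 97 (1989).

[3] F. Bullo and R. M. Murray, "Tracking for fully actuated mechanical systems: a geometric framework," *Automatica* 35 (1999).

[4] D. H. S. Maithripala, J. M. Berg and W. P. Dayawansa, "Almost-global tracking of simple mechanical systems on a general class of Lie groups," *IEEE Trans. Automat. Control* 51 (2006).

[5] J. Welde and V. Kumar, "Almost global asymptotic trajectory tracking for fully-actuated mechanical systems on homogeneous Riemannian manifolds," arXiv:2403.04900.

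[6] M. Hampsey, P. van Goor and R. Mahony, "Tracking control on homogeneous spaces: the Equivariant Regulator (EqR)," arXiv:2211.07045.

[7] E. Fadell and L. Neuwirth, "Configuration spaces," *Math. Scand.* 10 (1962).

[8] R. F. Brown, "On suitable manifolds," *Math. Scand.* 14 (1964).

[9] J.-F. Barraud, M. Damian, V. Humilière and A. Oancea, "Floer homology with DG coefficients. Applications to cotangent bundles," arXiv:2404.07953.

[10] P. Hilton and J. Roitberg, "On principal $S^3$-bundles over spheres," *Ann. of Math.* 90 (1969).

[11] J. Stasheff, "Manifolds of the homotopy type of (non-Lie) groups," *Bull. Amer. Math. Soc.* 75 (1969).

[12] A. Zabrodsky, "On sphere extensions of classical Lie groups," *Proc. Sympos. Pure Math.* 22 (1971); "On the construction of new finite CW H-spaces," *Invent. Math.* 16 (1972).

[13] A. Zabrodsky, "The classification of simply connected H-spaces with three cells I, II," *Math. Scand.* 30 (1972).

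[14] J. Harrison and J. Stasheff, "Families of H-spaces," *Quart. J. Math.* 22 (1971).

[15] C. Durán, T. Püttmann and A. Rigas, "An infinite family of Gromoll–Meyer spheres," *Arch. Math.* 95 (2010).

[16] H. Toda, *Composition Methods in Homotopy Groups of Spheres*, Princeton, 1962.

[17] M. Kervaire and J. Milnor, "Groups of homotopy spheres I," *Ann. of Math.* 77 (1963).

[18] J. Eells and N. Kuiper, "An invariant for certain smooth manifolds," *Ann. Mat. Pura Appl.* 60 (1962).

[19] D. Burghelea and R. Lashof, "The homotopy type of the space of diffeomorphisms I," *Trans. Amer. Math. Soc.* 196 (1974).

[20] R. Kirby and L. Siebenmann, *Foundational Essays on Topological Manifolds, Smoothings, and Triangulations*, Princeton, 1977.

[21] G. W. Whitehead, *Elements of Homotopy Theory*, Springer, 1978.

[22] I. M. James and J. H. C. Whitehead, "The homotopy theory of sphere bundles over spheres I," *Proc. London Math. Soc.* 4 (1954).

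[23] A. Dold, "Partitions of unity in the theory of fibrations," *Ann. of Math.* 78 (1963).

[24] D. Montgomery, "Simply connected homogeneous spaces," *Proc. Amer. Math. Soc.* 1 (1950).

[25] G. E. Bredon, "On homogeneous cohomology spheres," *Ann. of Math.* 73 (1961).

[26] L. Kramer, *Homogeneous Spaces, Tits Buildings, and Isoparametric Hypersurfaces*, Mem. Amer. Math. Soc. 158, no. 752 (2002).

[27] W. Browder, "Torsion in H-spaces," *Ann. of Math.* 74 (1961).

[28] J. R. Hubbuck and R. Kane, "On $\pi_3$ of a finite H-space," *Trans. Amer. Math. Soc.* 213 (1975).

[29] S. Smale, "On the structure of 5-manifolds," *Ann. of Math.* 75 (1962).
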